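# Fourier Supports of Boolean Functions over $\mathbb Z_p^n$ and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sets $Q$ can be the Fourier support of a Boolean function over $\mathbb Z_p^n$, $p$ prime. We show that $Q$ spans a subspace of dimension at most $500+8|Q|/(p-1)^2$. Thus a Boolean function with $O(p^2)$ nonzero Fourier coefficients depends on a *bounded* number of linear forms, uniformly in $p$ and $n$. The bound is optimal up to a constant factor throughout the range $|Q|\le p^3$.

We also prove two gap theorems for Boolean functions that depend on more than one linear form. If the density $\mu$ is at most $1/1000$, then $Q$ contains at least $(p+3)/2-2\mu p$ lines. This extends the Rédei–Megyesi theorem on directions from sets of $p$ points in the plane to sets of *positive density* in every dimension. At any density, $Q$ contains more than $\sqrt p/2$ lines, unless the function is a carry bit or its complement.

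We discuss applications to finite geometry, arbitrary Abelian groups, communication complexity and exponential sums, and we state related open problems.

**Keywords:** Abelian groups, Boolean functions, exponential sums, Fourier dimension, limited independence, log-rank conjecture, special directions.

## 1 Introduction

Every set of characters of a finite Abelian group is the Fourier support of some complex-valued function, but the support $Q$ of a Boolean function is heavily constrained. Sitharam and Straney [16], whose sampling algorithm for an unknown basis works with the subspace spanned by $Q$, asked what structure a small support must have when the group is $\mathbb Z_p^n$. Two questions come first. How large can $\dim Q$, the dimension of the span of $Q$, be? And which sizes can $Q$ have?

For $p=2$, the study of Fourier sparsity and dimension in [7] was followed by Sanyal's bound $\dim Q=O(\sqrt{|Q|}\log|Q|)$ [15], in which the square root cannot be improved. For other Abelian groups, lower bounds on the nonzero coefficients are given in [2]. Over $\mathbb Z_p^n$, the support of a nonconstant Boolean function is a union of some number $k$ of lines through the origin, so $|Q|=1+k(p-1)$ and $\dim Q\le k$. When $|Q|$ is about $p^2$, both this observation and a square-root bound allow a dimension of order $p$.

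For $n=2$, the number $k$ is studied in finite geometry. It counts the *special* directions of the set $S=f^{-1}(1)$, i.e., those whose $p$ parallel lines do not all contain equally many points of $S$. The Rédei–Megyesi theorem [14] says that $k\ge(p+3)/2$ if $|S|=p$ and $S$ is not a line. For $|S|=mp$, with $S$ not a union of parallel lines, Ghidelli [5] proved $k\ge(p+m+2)/(m+1)$ and asked whether Rédei's bound persists. His estimate is only a constant when $S$ has positive density. Kiss and Somlai [11] showed that a triangle, of density about $1/2$, has just three special directions, and that it is essentially the only such set. Further results on few special directions are in [1], [10].

These results rely largely on polynomials over $\mathbb F_p$ whose values are small integers. Weil's bound shows that such polynomials have degree at least of order $\sqrt p$, but it gives no information on larger degrees. To reach supports of size $p^2$, we have to handle degrees proportional to $p$.

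We prove three main results.

The first is Theorem 11 in Subsection 3.2. It states that every Boolean function over $\mathbb Z_p^n$ satisfies
$$\dim Q\le 500+\frac{8|Q|}{(p-1)^2}.$$
Consequently, for $p\le s\le p^3$, the largest dimension of a support of size at most $s$, over all $n$, is $\Theta(1+s/p^2)$.

The second is Theorem 12 in Subsection 3.3. If $f$ has density $\mu\le1/1000$, then
$$k\le1\qquad\text{or}\qquad k\ge\frac{p+3}2-2\mu p.$$
The term $p/2$ is best possible, and the triangle shows that some restriction on the density is necessary.

The third is Theorem 13, also in Subsection 3.3. It lists all Boolean functions with $k\le\sqrt p/2$. They are the functions of one linear form, the carry bits of the addition of two affine forms, and the complements of these carry bits. We expect the same list up to $k=cp$ for some $c>0$, but do not prove this for densities between $1/1000$ and $999/1000$.

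The proofs assign a degree $\nu$ to the component of $f$ on each line of $Q$. A covering argument bounds $\dim Q$ by $2\sum1/\nu$. The main analytic step, Theorem 6, shows that a component of degree $1\le\nu\le(p-1)/4$ has variance at least $1/(1000\nu)$. By Parseval's identity, these variances sum to at most $1/4$. We have not optimized the constants.

**Organization.** Section 2 gives preliminaries and defines the degree of a component. Section 3 proves the variance estimates and the three main results. Section 4 gives applications and open problems.

## 2 Preliminaries and basic tools

Throughout, $p$ is prime and $G=\mathbb Z_p^n$ is regarded as a vector space over $\mathbb F_p$. Expectations and variances are taken under the uniform distribution. We write $e(u)=e^{2\pi iu}$, and $\|u\|$ for the distance from $u$ to the nearest integer. The characters are $\chi_q(x)=e(\langle q,x\rangle/p)$, and $\hat f(q)=\mathbb E\,f\overline{\chi_q}$. For $f:G\to\{0,1\}$, we put $\mu=\mathbb Ef$ and $Q=\operatorname{spt}\hat f$.

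For $a\ne0$, the number $\hat f(aq)$ is a Galois conjugate of $\hat f(q)$. Hence $Q\setminus\{0\}$ is a union of punctured lines. We fix a set $R$ containing one nonzero point from each, and put $k=|R|$. The *component* of $f$ at $q\in R$ is the function on $\mathbb F_p$ given by
$$g_q(t)=\mathbb E[f(x)\mid\langle q,x\rangle=t]-\mu=\sum_{a\ne0}\hat f(aq)\,e(at/p).$$
Fourier inversion and Parseval's identity give the following.

**Observation 1.** *Each $g_q$ is nonconstant and has mean zero. Moreover,*
$$f(x)=\mu+\sum_{q\in R}g_q(\langle q,x\rangle),\tag{1}$$
$$\sum_{q\in R}\operatorname{Var}g_q=\mu(1-\mu)\le\frac14.\tag{2}$$

We use several standard facts. The first four can be found in [12], and the last is the Rado–Horn theorem [8].

**Fact 2.**

1. *If $P\in\mathbb F_p[t]$ has degree less than $p-1$, then $\sum_{t\in\mathbb F_p}P(t)=0$.*
2. *For odd $p$, the Legendre symbol $\eta$ satisfies $\eta(x)\equiv x^{(p-1)/2}\pmod p$ and $\sum_x\eta(x)=0$. The sum $\sum_x\eta(x-y)\eta(x-z)$ equals $p-1$ if $y=z$, and $-1$ otherwise.*
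3. *(Newton's identities.) A multiset of $w<p$ elements of $\mathbb F_p$ is determined by its first $w$ power sums.*
4. *(Weil's bound.) If $P\in\mathbb F_p[t]$ has degree $\nu$ with $1\le\nu<p$, then $|\mathbb E\,e(P(t)/p)|\le(\nu-1)/\sqrt p$.*
5. *A finite family of vectors can be partitioned into $t$ linearly independent subfamilies if every subfamily $A$ satisfies $|A|\le t\dim\operatorname{span}A$.*

### 2.1 Degree Modulo 1

For $g:\mathbb F_p\to\mathbb R$, let $\tau g(t)=g(t+1)$ and $\Delta=\tau-1$. The following notion is the degree of $g$ modulo 1 as a nonclassical polynomial, in the sense of [18].

**Definition 3.** The *degree* of $g$ is the least $\nu\ge0$ for which $\Delta^{\nu+1}g$ is integer-valued. The degree of $g_q$ is denoted $\nu_q$. We call $g$ a *lift* of $P\in\mathbb F_p[t]$ if, for some real $\theta$,
$$g(t)\equiv\theta+P(t)/p\pmod1\qquad\text{for all }t.$$

Each $\nu_q$ is finite, though it may exceed $p$. Indeed, $g_q$ takes values in $p^{-n}\mathbb Z$, and $\tau^p=1$ implies that $\Delta^p$ is $p$ times an integer combination of shifts.

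**Lemma 4.** *If $g$ has degree $\nu$ with $1\le\nu\le p-1$, then $g$ is a lift of a polynomial of degree exactly $\nu$.*

*Proof.* Regard $g$ as a $p$-periodic function on $\mathbb Z$, and put $c_j=\Delta^jg(0)$. Then $g(t)=\sum_j\binom tjc_j$ for $t\ge0$, and $c_j\in\mathbb Z$ for $j>\nu$. For $i\ge1$, periodicity of $\Delta^{i-1}g$ gives
$$\sum_{j=1}^p\binom pjc_{i-1+j}=0.$$
The term $j=p$ is an integer, and $p$ divides $\binom pj$ for $1\le j<p$. Downward induction on $i$ therefore gives $pc_i\in\mathbb Z$ for all $i\ge1$. Thus $g$ is a lift of $\sum_{j=1}^\nu pc_j\binom tj$, reduced modulo $p$. If this polynomial had degree less than $\nu$, then $\Delta^\nu g$ would be integer-valued. □

## 3 Boolean functions with small Fourier support

We first show that components of low degree have large variance. We then relate the degrees to the geometry of $Q$.

### 3.1 Components of Low Degree

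The first estimate is useful for degrees comparable to $p$. The last step of its proof is the classical argument for the minimal norm of Craig's lattices; see Chapter 8 of [4].

**Lemma 5.** *If $g$ is a lift of a polynomial $P$ of degree $\nu$, where $1\le\nu<(p-1)/2$, then*
$$\operatorname{Var}g\ge\frac{p-1-2\nu}{p^2}.$$

*Proof.* We may assume $\mathbb Eg=0$. Write $g=\theta+h/p$, where $h$ is integer-valued and $h\equiv P\pmod p$. Define
$$b(x)=\sum_y\eta(x-y)g(y)=\frac1p\sum_y\eta(x-y)h(y).$$
Modulo $p$, the last sum is $\sum_y(x-y)^{(p-1)/2}P(y)$, which vanishes by Fact 2(1). Hence $b$ is integer-valued. By Fact 2(2),
$$\sum_xb(x)=0,\qquad\sum_x\eta(x-z)b(x)=pg(z),\qquad\sum_xb(x)^2=p^2\operatorname{Var}g.$$

The middle identity shows that $b\ne0$ and that $p\theta$ is an integer. Reducing it modulo $p$ gives
$$\sum_xb(x)(x-z)^{(p-1)/2}=P(z)+p\theta.$$
Both sides have degree less than $p$, so this is an identity in $\mathbb F_p[z]$. Put $d=(p-1)/2-\nu$. Comparing the coefficients of the powers of $z$ above $z^\nu$, we obtain
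$$\sum_xb(x)x^j\equiv0\pmod p\qquad(0\le j<d).$$

The positive and negative parts of $b$ define disjoint multisets of the same size $w\ge1$. If $w<d$, their first $w$ power sums agree, contradicting Fact 2(3). Therefore
$$p^2\operatorname{Var}g=\sum_xb(x)^2\ge\sum_x|b(x)|=2w\ge2d.\qquad\square$$

Lemma 5 never gives more than $1/p$. The next theorem gains a factor of order $p/\nu$. We compose $g$ with a random polynomial and sum over the field. The sum is constant modulo 1, although its terms are $d$-wise independent for $d$ about $p/\nu$. Limited independence is known to determine the characteristic function of a sum of small variance approximately [9], [6], and we use this principle to show that the variance cannot be small.

**Theorem 6.** *If $g$ is a lift of a polynomial $P$ of degree $\nu$, where $1\le\nu\le(p-1)/4$, then*
$$\operatorname{Var}g\ge\frac1{1000\,\nu}.$$

*Proof.* The variances of lifts of $P$ lie in $p^{-4}\mathbb Z$. We may therefore assume that $g$ has the least variance $\sigma^2$ among them, and that $\mathbb Eg=0$. Put $v=p\sigma^2$. Since $p\ge5$, Lemma 5 gives $v\ge(p-1)/(2p)\ge2/5$.

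For each real $a$, there is a lift $g'\equiv g\pmod1$ with $|g'-a|=\|g-a\|$ everywhere. Hence $\mathbb E\|g-a\|^2\ge\sigma^2$. Taking $a=0$ shows that $|g|\le1/2$ everywhere. Choosing $a$ so that $\mathbb E\,e(g-a)$ is real and nonnegative, and using $\cos2\pi u\le1-8\|u\|^2$, we get
$$|\mathbb E\,e(g)|\le1-8\sigma^2.\tag{3}$$

Let $m\ge1$ be the largest integer with $(2m-1)\nu\le p-2$. Let $T$ be a uniformly random polynomial over $\mathbb F_p$ of degree at most $2m-1$, and set
$$Z=\sum_{y\in\mathbb F_p}g(T(y)).$$
The polynomial $P\circ T$ has degree at most $p-2$. By Fact 2(1), $Z$ is constant modulo 1, so $|\mathbb E\,e(Z)|=1$.

Let $Z'$ be the sum of $p$ independent copies of $g(t)$, with $t$ uniform. By (3), $|\mathbb E\,e(Z')|\le e^{-8v}$. The values of $T$ at any $2m$ distinct points are independent and uniform, so $\mathbb EZ^j=\mathbb E(Z')^j$ for all $j\le2m$. Taylor's theorem gives, for real $u$,
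$$\Big|e(u)-\sum_{j<2m}\frac{(2\pi iu)^j}{j!}\Big|\le\frac{(2\pi u)^{2m}}{(2m)!}.$$
Applying this to both $Z$ and $Z'$ yields
$$1-e^{-8v}\le\frac{2(2\pi)^{2m}\,\mathbb E(Z')^{2m}}{(2m)!}\le2\Big(\frac\pi4\Big)^{2m}\mathbb E\cosh(8Z').\tag{4}$$

Since $\mathbb Eg=0$ and $|g|\le1/2$,
$$\mathbb E\,e^{\pm8g}\le1+\sigma^2\sum_{j\ge2}\frac{8^j\,2^{2-j}}{j!}=1+4(e^4-5)\sigma^2\le e^{199\sigma^2}.$$
Thus $\mathbb E\cosh(8Z')\le e^{199v}$. Also $(\pi/4)^2<e^{-0.48}$, and $1-e^{-8v}\ge1-e^{-3.2}>2/e$. Substituting into (4) gives $0.48m\le199v+1$, so $m\le415v+3$. As $v\ge2/5$,
$$2m+2\le830v+8\le850v.$$
Finally, the maximality of $m$ gives $(2m+1)\nu\ge p-1$. Hence $p\le(2m+2)\nu\le850\,p\sigma^2\nu$, which proves the theorem. □

For very small degrees, Weil's bound gives a sharper estimate.

**Lemma 7.** *If $g$ is a lift of a polynomial of degree $\nu$, where $1\le\nu<p$, then*
$$\operatorname{Var}g\ge\frac1{12}-\frac{\nu-1}{6\sqrt p}-\frac1{6p^2}.$$

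*Proof.* Assume $\mathbb Eg=0$, so that $\operatorname{Var}g\ge\mathbb E\|g\|^2$. Use the expansion
$$\|u\|^2=\frac1{12}+\sum_{j\ge1}\frac{(-1)^j\cos2\pi ju}{\pi^2j^2}.$$
Bound $|\mathbb E\,e(jg)|$ by Fact 2(4) when $p\nmid j$, and by 1 when $p\mid j$. □

### 3.2 Dimension of the Support

We begin by excluding components of degree zero.

**Lemma 8.** *If $f$ is Boolean and $k\ge2$, then $\nu_q\ge1$ for every $q\in R$.*

*Proof.* Suppose $\nu_q=0$. The values of $\mu+g_q$ lie in $[0,1]$, differ by integers, and are not all equal. So each is 0 or 1. They are the averages of $f$ on the hyperplanes $\langle q,x\rangle=t$, so $f$ is constant on each of these hyperplanes. This gives $k=1$. □

Since $f$ is integer-valued, the fractional part of one component must be cancelled by the others. The next lemma shows that this takes many components. In the plane, a bound on the degree in terms of the number of special directions appears in [1], following [11].

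**Lemma 9.** *Let $q\in R$ have degree $\nu\ge1$. Then the set*
$$\{q'\in R\setminus\{q\}:\nu_{q'}\ge\nu\}$$
*cannot be covered by $\nu$ or fewer subspaces none of which contains $q$. In particular, if $\nu\ge1$ is the largest degree of a component, then at least $\nu+2$ components have degree $\nu$.*

*Proof.* Suppose $V_1,\dots,V_\nu$ is such a cover, padded with zero subspaces if necessary. Choose $h_i\in V_i^\perp$ with $\langle q,h_i\rangle=1$. Let $D$ be the product of the $\nu$ commuting operators $F(x)\mapsto F(x+h_i)-F(x)$, and apply $D$ to (1).

The left side remains integer-valued, and the constant term disappears. The component at $q'$ is replaced by
$$\prod_{i=1}^\nu\big(\tau^{\langle q',h_i\rangle}-1\big)\,g_{q'}.$$
This is zero if $q'$ lies in some $V_i$. It is integer-valued if $\nu_{q'}<\nu$, because $\Delta$ divides each factor in $\mathbb Z[\tau]$. For $q'=q$, it equals $\Delta^\nu g_q$. These cases exhaust $R$, so $\Delta^\nu g_q$ is integer-valued. This contradicts $\nu_q=\nu$.

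For the last assertion, cover each $q'\ne q$ of degree $\nu$ by the line it spans. □

We now turn this obstruction to covering into a dimension bound. Matroid partitions are used in a similar way, to separate a point from a configuration by hyperplanes, in the proof of Segre's regularity bound [13].

**Theorem 10.** *If $f$ is Boolean and $k\ge2$, then*
$$\dim Q\le2\sum_{q\in R}\frac1{\nu_q}.$$

*Proof.* Put $R_\nu=\{q\in R:\nu_q=\nu\}$ and $U_\nu=\operatorname{span}\{q\in R:\nu_q>\nu\}$. By Lemma 8, $U_0$ is the span of $Q$. It therefore suffices to show, for each $\nu\ge1$, that
$$\dim U_{\nu-1}-\dim U_\nu\le2|R_\nu|/\nu.\tag{5}$$

Let $t=\lceil\nu/2\rceil$. Among the subspaces $W\supseteq U_\nu$, choose one that maximizes $|R_\nu\cap W|-t\dim W$. For any $A\subseteq R_\nu\setminus W$, comparison with $W+\operatorname{span}A$ gives
$$|A|\le t\big(\dim(W+\operatorname{span}A)-\dim W\big).$$
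By Fact 2(5), applied in $G/W$, the set $R_\nu\setminus W$ splits into sets $I_1,\dots,I_t$, each linearly independent modulo $W$.

*Claim:* $R_\nu\subseteq W$.

Otherwise, we may assume that $I_1$ contains a point $q$. The subspace $W+\operatorname{span}(I_1\setminus\{q\})$ does not contain $q$. Each $I_j$ with $j\ge2$ can be covered by at most two subspaces that avoid $q$, as follows. If $q\notin\operatorname{span}I_j$, use this span. If $q\in\operatorname{span}I_j$, choose $q'\in I_j$ with a nonzero coefficient in the unique expansion of $q$, and use $\operatorname{span}(I_j\setminus\{q'\})$ and $\operatorname{span}\{q'\}$. The latter avoids $q$ because distinct elements of $R$ span distinct lines.

We have used at most $2t-1\le\nu$ subspaces, and they cover every element of $R\setminus\{q\}$ of degree at least $\nu$. This contradicts Lemma 9 and proves the claim.

The claim gives $U_{\nu-1}\subseteq W$. Comparing $W$ with $U_\nu$ gives
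$$|R_\nu|-t\dim W\ge-t\dim U_\nu,$$
and (5) follows. □

We can now prove the first main result.

**Theorem 11.** *Let $p$ be prime, and let $f:\mathbb Z_p^n\to\{0,1\}$ have Fourier support $Q$. Then*
$$\dim Q\le500+\frac{8k}{p-1}\le500+\frac{8|Q|}{(p-1)^2}.$$
*Conversely, for $1\le m\le p$, there is a Boolean function over $\mathbb Z_p^{m+1}$ with $|Q|\le mp^2$ and $\dim Q=m+1$.*

*Proof.* We may assume $k\ge2$, so that every $\nu_q\ge1$. If $\nu_q\le(p-1)/4$, then Lemma 4 and Theorem 6 give $1/\nu_q\le1000\operatorname{Var}g_q$. Otherwise $1/\nu_q<4/(p-1)$. By Theorem 10 and (2),
$$\dim Q\le2000\,\mu(1-\mu)+\frac{8k}{p-1}\le500+\frac{8k}{p-1}.$$
The second inequality of the theorem follows from $|Q|=1+k(p-1)$.

For the converse, let $f(x,y_1,\dots,y_m)=1$ exactly when $x\equiv i\pmod p$ and $y_i=0$ for some $1\le i\le m$. This is a sum of indicators of $m$ disjoint affine subspaces. Its support consists of the $mp(p-1)$ forms $ax+by_i$ with $b\ne0$, together with at most $p$ multiples of $x$. □

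### 3.3 Size of the Support

The second main result follows by considering only the components of largest degree.

**Theorem 12.** *Let $f:\mathbb Z_p^n\to\{0,1\}$ have density $\mu\le1/1000$. Then either $f$ is a function of one linear form, or*
$$k\ge\frac{p+3}2-2\mu p.$$
*The same holds with $1-\mu$ in place of $\mu$.*

*Proof.* Assume $k\ge2$, and let $\nu$ be the largest degree. By Lemmas 8 and 9, $\nu\ge1$ and at least $\nu+2$ components have degree $\nu$. If $\nu\ge(p-1)/2$, we are done.

If $\nu\le(p-1)/4$, then Lemma 4, Theorem 6 and (2) give $\mu\ge(\nu+2)/(1000\nu)>1/1000$, a contradiction.

In the remaining case, $\nu+2>p/4$. Lemmas 4 and 5 and (2) give
$$\mu\ge(\nu+2)\,\frac{p-1-2\nu}{p^2}\ge\frac{p-1-2\nu}{4p}.$$
Thus $k\ge\nu+2\ge(p+3)/2-2\mu p$. For the last assertion, replace $f$ by $1-f$. □

For $a\in\mathbb F_p$, let $[a]\in\{0,\dots,p-1\}$ be its least nonnegative residue. A *carry bit* is the indicator of
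$$[A(x)]+[B(x)]\ge p,$$
where $A,B:G\to\mathbb F_p$ are affine functions with independent linear parts. It equals $([A]+[B]-[A+B])/p$, so it has $k=3$. The third main result says that nothing else occurs for $2\le k\le\sqrt p/2$. The cases $k\le3$ in the plane are due to Kiss and Somlai [11].

**Theorem 13.** *Let $f:\mathbb Z_p^n\to\{0,1\}$ have $k\le\sqrt p/2$. Then $f$ is a function of one linear form, or one of $f$ and $1-f$ is a carry bit.*

*Proof.* Assume $k\ge2$. Let $\nu\ge1$ be the largest degree, and put $w=\nu+2$. By Lemma 9, $3\le w\le k\le\sqrt p/2$. In particular, $p\ge37$.

Suppose $\nu\ge2$. Applying Lemma 7 to $w$ components of degree $\nu$ gives
$$12\sum_q\operatorname{Var}g_q\ge3+(w-3)\Big(1-\frac{2w}{\sqrt p}\Big)-\frac{2w}{p^2}.$$
Since $p$ is not a square, $4w^2\le p-1$, so $1-2w/\sqrt p\ge1/(2p)$. Also $2w/p^2\le p^{-3/2}<1/(2p)$. The right side therefore exceeds 3, contradicting (2). So every component has degree 1.

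A lift $g$ of a polynomial of degree 1 takes values $\theta+h_i/p$, for integers $h_0<\dots<h_{p-1}$. Hence
$$\operatorname{Var}g=p^{-4}\sum_{i<j}(h_j-h_i)^2\ge\frac{p^2-1}{12p^2}.$$
By (2), there are at most three components, so $k=3$.

Suppose that the $h_i$ of some component are not consecutive. For each $1\le d\le p-1$, some pair of indices $(i,i+d)$ straddles a gap. The sum above then exceeds its minimum by at least $\sum_d(2d+1)=p^2-1$. The total variance is then at least
$$\frac{p^2-1}{4p^2}+\frac{p^2-1}{p^4}>\frac14,$$
which is impossible. Thus the $h_i$ are consecutive for all three components, and
$$f=c+\frac{[A]+[B]+[C]}p,$$
where $c$ is a constant and $A,B,C$ are affine with pairwise independent linear parts.

Since $f$ is integer-valued, $A+B+C$ is congruent to a constant $d\in\{0,\dots,p-1\}$. The pair $(A,B)$ takes all values in $\mathbb F_p^2$. So $[A]+[B]+[C]$ takes the values $d$ and $d+p$, and also $d+2p$ if $d\le p-3$. As $f$ is Boolean, $d\in\{p-2,p-1\}$, and $f=1$ exactly when $[A]+[B]>d$. If $d=p-1$, then $f$ is the carry bit of $A$ and $B$. If $d=p-2$, then $1-f$ is the carry bit of $-1-A$ and $-1-B$. □

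## 4 Applications

### 4.1 Directions in the Affine Plane

**Background on special directions.** A set $S\subseteq\mathbb F_p^2$ is equidistributed over the lines $\langle q,x\rangle=t$ exactly when $\widehat{1_S}(q)=0$. So $k$ counts the special directions of $S$, and $k\le1$ means that $S$ is a union of parallel lines. If $p\nmid|S|$, every direction is special.

**How the results apply.** Theorems 12 and 13 give the following.

**Theorem 14.** *Let $S\subseteq\mathbb F_p^2$ have $mp$ points, and suppose that $S$ is not a union of parallel lines.*

*(i) If $m\le p/1000$, then $S$ has at least $(p+3)/2-2m$ special directions.*

*(ii) For any $m$, the number of special directions is either 3 or greater than $\sqrt p/2$. In particular, it is never 4 when $p\ge67$.*

Part (i) shows that Rédei's bound holds asymptotically for all sets of size $o(p^2)$. It is attained at $m=1$ by the classical example
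$$S_0=\{(0,0)\}\cup(N\times\{0\})\cup(\{0\}\times N),$$
where $N$ is the set of nonzero squares.

Some correction term is needed for larger $m$. Let $p\ge5$ and $h=(1,-1)$, and let $L_1,L_2$ be the axis-parallel lines through $h$. The function
$$1_{S_0}-1_{S_0+h}+1_{L_1}+1_{L_2}$$
is Boolean; only the points $h$, $(1,0)$ and $(0,-1)$ need checking. It defines a set of size $2p$ that contains no line. This set is equidistributed in every direction in which $S_0$ is, and also in the direction $h$, which is special for $S_0$. So it has at most $(p+1)/2$ special directions.

### 4.2 Arbitrary Abelian Groups

The bounded dimension statement extends to every finite Abelian group.

**Theorem 15.** *Let $p$ be the least prime dividing the order of a finite Abelian group $G$. If $f:G\to\{0,1\}$ is nonconstant and $|Q|\le p(p-1)$, then $Q$ generates a group isomorphic to $\mathbb Z_\ell^r$, for some prime $\ell$ and some $r\le508$.*

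*Proof.* We have $0\in Q$. By Galois conjugation, if $Q$ contains an element of order $d$, it contains at least $\varphi(d)$ such elements. Every composite divisor $d$ of $|G|$ has $\varphi(d)\ge p(p-1)$. Hence all nonzero elements of $Q$ have prime order.

Grouping them by order writes $f-\mu$ as a sum of real functions of distinct Sylow components of $G$. If two summands were nonconstant, $f$ would take at least three values. So only one prime $\ell\ge p$ occurs, and $f$ factors through $\mathbb Z_\ell^r$ with $r=\dim Q$. Here $k=(|Q|-1)/(\ell-1)<p$, so $k\le\ell-1$. Theorem 11 gives $r\le508$. □

### 4.3 Sampling, Communication and Exponential Sums

The unknown-basis algorithm of [16] is measured by the size of the span of the Fourier support, which could in principle be exponentially larger than the support itself. By Theorem 11, when $|Q|=O(p^2)$, this span has only $p^{O(1)}$ elements.

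The matrix $(f(x+y))_{x,y\in G}$ has rank $|Q|$. A player holding $x$ can send its inner products with a basis of the span of $Q$, after which a player holding $y$ knows $f(x+y)$. So the deterministic communication complexity is
$$O\big((1+|Q|/p^2)\log p\big).$$
A nonconstant $f$ has $|Q|\ge p$. The log-rank conjecture therefore holds for these matrices whenever the rank is at most $p^2(\log p)^{O(1)}$. For comparison, the bound of [17] for general Boolean matrices is $O(\sqrt{\text{rank}})$.

Finally, Theorem 6 and (3) show that every polynomial $P$ of degree $1\le\nu\le(p-1)/4$ satisfies
$$\Big|\sum_{t\in\mathbb F_p}e(P(t)/p)\Big|\le p\Big(1-\frac1{125\,\nu}\Big).$$
See [3] for earlier estimates in the range where Weil's bound is trivial. The saving has the right order at the end of our range. If $p=a^2+b^2$ is odd, then $at^{(p-1)/4}$ takes the values $0,\pm a,\pm b$, and has a lift of variance $(p-1)/(2p^2)$. This also gives equality in Lemma 5.

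**Open Problems.**

- Does the classification in Theorem 13 hold for all $k\le cp$, for some $c>0$? It would suffice to improve the bound in Theorem 6 to $\operatorname{Var}g>1/(4(\nu+2))$ for $2\le\nu\le cp$.
- Suppose that $|Q|\le p^D$. Can $f$ be computed by a decision tree that queries linear forms and has depth bounded in terms of $D$ alone? Theorem 11 answers this for $D\le2$. For $D>2$, the dimension is unbounded, although the examples in that theorem have depth 2.
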